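# Propensity score weighting in randomized trials with a proportional number of covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** With a fixed number of covariates and equal allocation, overlap weighting (OW) and inverse probability weighting (IPW) have the same asymptotic variance, although OW does better in simulations. We derive the limiting distribution of both, and of other smooth balancing weights, when the ratio of covariates to patients tends to any κ below the separation threshold of logistic regression. We assume simple randomization and outcomes with bounded fourth moments. The covariates are sub-Gaussian and, after an affine transformation, form independent blocks, each of which has bounded size or satisfies a Poincaré inequality. No outcome model, sparsity or sample splitting is used. The limit is normal, with an explicit variance and an explicit bias that is at most of the order of the standard error. Under equal allocation, the variance of OW is its classical variance times a factor below π, and π is the best constant. The variance of IPW is strictly larger for every 0 < κ < 1/2, and its inflation diverges as κ approaches 1/2. Under unequal allocation, OW need not match the efficient ANCOVA estimator even in fixed dimension. Reweighting the arms in the logistic fit restores that variance when κ = 0 and preserves exact balance. We also give a consistent variance estimator.

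## 1 Introduction

Adjusting for prognostic baseline variables can sharpen the comparison between the arms of a randomized trial. Each adjustment variable also has a cost, because a coefficient must be estimated for it. Classical asymptotics hides this cost by holding the number of covariates $p$ fixed while the number of patients $N$ grows.

Adjustment is usually made by regression or by weighting. The regression benchmark is "ANCOVA II", which includes treatment-by-covariate interactions [1, 2]. Its version without interactions, "ANCOVA I", can lose precision under unequal allocation [3]. Weighting has the attraction that the weights can be fixed without seeing the outcomes. For fixed $p$, IPW with a logistic propensity score has the asymptotic variance of ANCOVA II [4, 5]. The main theorem of Zeng, Li, Wang and Li [6, Propositions 1 and 2] asserts the same for OW and other smooth balancing weights [7], and asserts that extra covariates never increase the asymptotic variance.

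That theorem cannot explain why OW should be preferred. In a simulation of [6] with $p=10$, $N=50$ and equal allocation, the efficiency relative to the unadjusted estimator is 2.45 for OW and 1.62 for IPW. A recent review still calls this advantage surprising [8]. Since $p/N=0.2$ in that example, it is natural to let $p$ grow with $N$.

There is a substantial theory of regression adjustment with growing $p$ [9–11]. For weighting, the closest work is that of Su, Mou, Ding and Wainwright [12]. They prove normality of IPW for $p$ up to about $N^{1/2}$, and of a debiased version up to about $N^{2/3}$. They allow confounding and general sub-Gaussian covariates, and show that the first restriction is necessary in that generality. For $p$ proportional to $N$, Yadlowsky [13] and Jiang, Mukherjee, Sen and Sur [14] find variance inflation for augmented IPW. Their results use sample splitting, Gaussian covariates and a correct outcome model.

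In this paper we study the weighting estimators of [6], with weights fitted on the full sample, for $p$ proportional to $N$ and with no outcome model. Section 2 gives the setting, including a block-independence condition on the covariates. Section 3 gives the limiting distribution and shows that, under equal allocation, OW has strictly smaller asymptotic variance than IPW and an inflation factor below π. It also corrects the theorem of [6] for unequal allocation and provides a variance estimator. Section 4 discusses limitations. Proofs are in the appendices.

## 2 Propensity score weighting with many covariates

### 2.1 The balancing weights

The vectors $(X_i,Y_i(0),Y_i(1))$, $i\le N$, are independent with a common law that may depend on $N$. The assignments $Z_i$ are independent Bernoulli($r$) variables, independent of these vectors, with $r\in(0,1)$ fixed. We observe $(X_i,Z_i,Y_i)$, where $Y_i=Y_i(Z_i)$. The estimand is $\tau=\mu_1-\mu_0$, where $\mu_z=EY(z)$. Write $r_1=r$ and $r_0=1-r$.

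The estimators are invariant under invertible affine transformations of $X\in\mathbb R^p$, so we take $EX=0$ and $\operatorname{Cov}X=I$. Put
$$\beta_z=E\{XY(z)\},\qquad \sigma_z^2=\operatorname{Var}Y(z)-\|\beta_z\|^2,\qquad \Delta=\|\beta_1-\beta_0\|.$$
For fixed $p$, the asymptotic variance of ANCOVA II is
$$V_0=\frac{\sigma_1^2}{r}+\frac{\sigma_0^2}{1-r}+\Delta^2 .$$

Let $x_i=(1,X_i^T)^T$, $d=p+1$ and $e(\eta)=1/\{1+\exp(-\eta)\}$. Given constants $\alpha_0,\alpha_1>0$, let $\hat\theta$ minimize
$$\sum_{i=1}^N\alpha_{Z_i}\left[\log\{1+\exp(x_i^T\theta)\}-Z_ix_i^T\theta\right],\tag{1}$$
and put $\hat\eta_i=x_i^T\hat\theta$. The *ordinary fit*, used in [6], has $\alpha_0=\alpha_1=1$. A tilting function $h>0$ gives the weights $w_1=h(e)/e$ and $w_0=h(e)/(1-e)$, viewed as functions of $\eta$, and the estimator
$$\hat\tau^h=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_z=\frac{\sum_{Z_i=z}w_z(\hat\eta_i)Y_i}{\sum_{Z_i=z}w_z(\hat\eta_i)} .$$
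We call $h$ *smooth* if $w_0,w_1$ are infinitely differentiable and $|w_z^{(k)}(\eta)|\le C_k\exp(C_k|\eta|)$ for all $k\ge0$. This includes IPW, for which $h=1$.

**Assumption 1.** There is a constant $K$, not depending on $N$, such that:

(i) $E|Y(z)|^4\le K$ for $z=0,1$, and $V_0\ge1/K$.

(ii) The standardized vector $X$ consists of independent blocks $X_{[k]}$, with $E\exp(v^TX_{[k]})\le\exp(K\|v\|^2)$ for all $v$.

(iii) Each block either is *small*, meaning that it has at most $K$ coordinates, or satisfies the Poincaré inequality $\operatorname{Var}f(X_{[k]})\le KE\|\nabla f(X_{[k]})\|^2$ for all smooth $f$.

Conditions (ii) and (iii) cover Gaussian and strongly log-concave vectors, as well as independent binary or categorical variables with category probabilities bounded away from zero. They also cover any fixed sub-Gaussian law in fixed dimension.

**Assumption 2.** $p/N\to\kappa\in[0,\kappa^*)$, where, for a standard normal $G$,
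$$\kappa^*=\min_{t\in\mathbb R}\left\{rE(G-t)_+^2+(1-r)E(G+t)_+^2\right\}.$$

For Gaussian covariates and $\kappa>\kappa^*$, the arms are linearly separable with probability tending to one, and (1) has no minimizer [15]. Since $E(G-t)_+^2+E(G+t)_+^2=1+t^2$, we have $\kappa^*=1/2$ when $r=1/2$, and $\min(r,1-r)<\kappa^*\le1/2$ otherwise. ANCOVA II is undefined for $\kappa>\min(r,1-r)$. At $r=0.7$, for example, that limit is 0.3, whereas $\kappa^*\approx0.447$.

### 2.2 The overlap weights

OW takes $h(e)=e(1-e)$, which is smooth. Define
$$R(z,\eta)=\alpha_z\{z-e(\eta)\},\qquad W(z,\eta)=\alpha_ze'(\eta),$$
and let $R_i,W_i$ be their values at $(Z_i,\hat\eta_i)$. Within each arm, the overlap weight is proportional to $|R_i|$. The score equation
$$\sum_iR_ix_i=0\tag{2}$$
therefore gives the exact mean balance property of [7], for every choice of $\alpha_0,\alpha_1$.

## 3 Efficiency considerations and variance estimation

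### 3.1 Continuous outcomes

The fitted log-odds are described by a scalar model. Let $Z\sim$ Bernoulli($r$) and $G\sim\mathcal N(0,1)$ be independent of each other and of $(X,Y(0),Y(1))$. Write $\mathbb E$ for expectation in this model. For $a\in\mathbb R$ and $s,\lambda\ge0$, let $\eta$ be the unique solution of
$$\eta=a+sG+\lambda R(Z,\eta).\tag{3}$$
Abbreviate $R=R(Z,\eta)$ and $W=W(Z,\eta)$. Choose $(a,s,\lambda)$ to solve
$$\mathbb ER=0,\qquad \lambda=\kappa\gamma,\qquad s^2=\kappa\gamma^2\,\mathbb ER^2,\qquad\text{where }\ \frac1\gamma=\mathbb E\frac{W}{1+\lambda W}.\tag{4}$$
Systems of this kind are known from high-dimensional M-estimation and logistic regression [16–18]. Appendix A.4 verifies that (4) has exactly one solution. Define
$$\Gamma_z=\frac{\mathbb E(R^2\mid Z=z)}{\{\mathbb E(R\mid Z=z)\}^2},\qquad \bar r=\gamma\,\mathbb E\frac{ZW}{1+\lambda W}.$$
Here $\Gamma_z$ is the limiting design effect of the overlap weights in arm $z$.

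**Proposition 1 (Limiting distribution of overlap weighting).** *Under Assumptions 1 and 2, $\hat\theta$ exists with probability tending to one, and the following hold.*

*(a) $\{\sqrt N(\hat\tau^{\rm OW}-\tau)-B^{\rm OW}\}/\sqrt{V^{\rm OW}}\to\mathcal N(0,1)$ in distribution, where*
$$V^{\rm OW}=\frac{\Gamma_1}{r}\left\{\sigma_1^2+(1-\bar r)^2\Delta^2\right\}+\frac{\Gamma_0}{1-r}\left\{\sigma_0^2+\bar r^2\Delta^2\right\}.$$
*The bias $B^{\rm OW}$ is given by (6) below and is $O(\sqrt{p/N})$.*

*(b) If $\kappa=0$, then $\bar r=r\alpha_1/\{r\alpha_1+(1-r)\alpha_0\}$ and*
$$V^{\rm OW}=V_0+\frac{(r+\bar r-1)^2}{r(1-r)}\Delta^2 .$$
*In particular, the choice $\alpha_z=r_z^{-2}$ gives $V^{\rm OW}=V_0$ for every $r$.*

*(c) If $\kappa>0$, then $V^{\rm OW}/V_0\ge\min(\Gamma_0,\Gamma_1)>1$.*

By part (c), irrelevant covariates have a first-order cost once their number is proportional to $N$.

Part (b) shows that Proposition 1(b, c) of [6] needs a qualification even for fixed $p$. The ordinary fit has $\bar r=r$, so it attains $V_0$ only if $r=1/2$ or $\Delta=0$. If neither holds and $(1-r)\beta_1+r\beta_0=0$, then $V_0$ is the variance of the unadjusted estimator, and OW is worse than no adjustment. As a direct check, take one binary covariate. The logistic model is then saturated, and OW coincides exactly with ANCOVA I. The constants $r_z^{-2}$ that remove the loss are, up to a common factor, Lin's "tyranny of the minority" regression weights [2], used here in the logistic fit.

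To treat general weights, write $\partial\phi=(1+\lambda W)^{-1}\,d\phi/d\eta$ for a function $\phi(z,\eta)$, and put
$$\mathcal D(\phi)=\tfrac12\gamma^2\,\mathbb E(R^2)\,\mathbb E(\partial^2\phi)+\gamma\,\mathbb E(R\,\partial\phi).$$
Let
$$v_z=\frac{1(Z=z)w_z(\eta)}{\mathbb E\{1(Z=z)w_z(\eta)\}},\qquad b=\gamma\{\mathbb E(\partial v_1)\beta_1-\mathbb E(\partial v_0)\beta_0\},$$
and define
$$\xi=v_1\{Y(1)-\mu_1\}-v_0\{Y(0)-\mu_0\}+R\,X^Tb,\qquad V^h=\mathbb E\xi^2,\tag{5}$$
$$B^h=N^{-1/2}\operatorname{Cov}\left\{\mathcal D(v_1)Y(1)-\mathcal D(v_0)Y(0)+\mathcal D(R)X^Tb,\ \|X\|^2\right\}.\tag{6}$$

**Proposition 2 (General balancing weights).** *Under Assumptions 1 and 2, for every smooth $h$,*
$$\{\sqrt N(\hat\tau^h-\tau)-B^h\}/\sqrt{V^h}\to\mathcal N(0,1)$$
*in distribution, with $V^h\ge V_0$ and $B^h=O(\sqrt{p/N})$. For the ordinary fit and $\kappa=0$,*
$$V^h=V_0+r(1-r)\{h'(r)/h(r)\}^2\Delta^2 .$$

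Both propositions are proved in Appendix A. The bias tends to zero if $\kappa=0$. It also tends to zero if the functions $E\{Y(z)\mid X\}$ depend only on blocks with $o(N)$ coordinates in total, because the other blocks do not contribute to (6).

For OW and IPW with $r=1/2$ and the ordinary fit, symmetry between the arms gives $\mathcal D(v_0)=\mathcal D(v_1)$ and $\mathcal D(R)=0$. Hence
$$B^h=N^{-1/2}\,\mathcal D(v_1)\operatorname{Cov}\{Y(1)-Y(0),\|X\|^2\},$$
which is zero under a constant treatment effect. In this design the two variances can be ordered, whether or not the effect is constant.

**Proposition 3 (Overlap versus inverse probability weighting).** *Suppose that Assumptions 1 and 2 hold with $r=1/2$ and $0<\kappa<1/2$, and use the ordinary fit.*

*(a) $V^{\rm OW}=\Gamma(\kappa)V_0$, where $\Gamma(\kappa)=\mathbb ER^2/(\mathbb E|R|)^2$ satisfies*
$$\frac1{1-\kappa}<\Gamma(\kappa)<\pi,\qquad \lim_{\kappa\uparrow1/2}\Gamma(\kappa)=\pi .$$

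*(b) $V^{\rm IPW}\ge\Gamma^{\rm IPW}(\kappa)V_0$, for a function of $\kappa$ alone that satisfies*
$$\Gamma^{\rm IPW}(\kappa)>\Gamma(\kappa),\qquad \lim_{\kappa\uparrow1/2}\Gamma^{\rm IPW}(\kappa)=\infty .$$

The proof is in Appendix B. For comparison, consider the Gaussian homoscedastic linear model with $\Delta=0$. The usual inverse-Wishart calculation gives the inflation factors $1/(1-\kappa)$ for ANCOVA I and $(1-\kappa)/(1-2\kappa)$ for ANCOVA II. In that model OW is less precise than ANCOVA I, but its inflation stays bounded while those of ANCOVA II and IPW diverge.

### 3.2 Binary outcomes

Since no outcome model is assumed, Propositions 1–3 cover the risk difference. For the log risk ratio or log odds ratio, let $\ell$ be the log or logit function, and suppose that $\mu_0,\mu_1$ stay away from 0 and 1. Appendix A.5 shows that $\hat\mu_z-\mu_z=O_p(N^{-1/2})$. By the delta method, the propositions hold for $\ell(\hat\mu_1)-\ell(\hat\mu_0)$ after $Y(z)$ is replaced by $\ell'(\mu_z)Y(z)$ in the assumptions and formulas.

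### 3.3 Variance estimation

By (5), $V^h$ is a linear combination of $\operatorname{Var}Y(z)$ and $\beta_z^T\beta_{z'}$, $z,z'\in\{0,1\}$. The coefficients depend only on $\kappa$, $r$, $\alpha_0$, $\alpha_1$ and $h$. Compute them with $p/N$ in place of $\kappa$, and estimate $\operatorname{Var}Y(z)$ by the sample variance in arm $z$.

For the remaining terms, let $P$ be the least-squares hat matrix of the $x_i$. Let $y_z$ have entries $1(Z_i=z)(Y_i-\bar Y_z)/r_z$, where $\bar Y_z$ is the mean in arm $z$. Estimate $\beta_z^T\beta_{z'}$ by
$$\frac{y_z^Ty_{z'}}{N}-\frac{y_z^T(I-P)y_{z'}}{N-d},$$
as in the adjusted $R^2$. Call the resulting estimator $\hat V^h$.

**Proposition 4 (Variance estimation).** *Under Assumptions 1 and 2, for smooth $h$, $\hat V^h-V^h\to0$ in probability. If also $B^h\to0$, the Wald interval with standard error $(\hat V^h/N)^{1/2}$ has asymptotically nominal coverage.*

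The proof is in Appendix C.

## 4 Discussion

Under our assumptions and equal allocation, the advantage of OW over IPW seen in simulations is a first-order effect of the ratio $p/N$. Under unequal allocation with $p=o(N)$, the constants $\alpha_z=r_z^{-2}$ give OW the variance of ANCOVA II while keeping its weights positive, exactly balancing and free of the outcomes.

There are three main limitations. First, Proposition 3 compares variances, and only for $r=1/2$. It orders the mean squared errors of the limit laws when $B^{\rm OW}\to0$. Second, we identify the bias (6) but do not estimate it. Third, we do not treat stratified randomization, nonsmooth weights such as matching weights, or covariates outside Assumption 1, such as indicators of many small sites.

## Appendix A. Proofs of Propositions 1 and 2

We use the leave-one-out method of [16, 17], carried to second order, together with Stein's method [19]. The main additional step is Lemma 5. It computes the covariance between a patient's weight and an arbitrary outcome with error $o(N^{-1/2})$. Its use of iterated Poincaré inequalities is in the spirit of second-order concentration for random projections [20].

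### A.1 Conventions and preliminary bounds

Norms of vectors and tensors are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive constants.

- Write $\Xi\prec\epsilon_N$, or $\Xi=O_\prec(\epsilon_N)$, if $\|\Xi/\epsilon_N\|_{L^q}\le C_{q,\epsilon}N^\epsilon$ for all $q<\infty$ and $\epsilon>0$. This relation is preserved by products, conditional expectations (for deterministic $\epsilon_N$) and maxima over polynomially many terms.
- Write $\Xi=O_2(\epsilon_N)$ if that bound holds for $q=2$ and $\Xi\prec N^C$ for some $C$. By truncation, $O_2(\epsilon_N)O_\prec(\epsilon_N')=O_2(\epsilon_N\epsilon_N')$.
- An event is *overwhelming* if its complement has probability $O(N^{-D})$ for every $D$.
- A deterministic function $\phi(z,\eta)$, possibly depending on $N$, is *tame* if it and each of its $\eta$-derivatives have supremum norm $\prec1$.

Let $T$ be a function of independent variables, and let $T_{-i}$ not depend on the $i$th of them. Burkholder's inequality gives, for $q>1$ and $q'=\min(q,2)$,
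$$\|T-ET\|_{L^q}^{q'}\le C_q\sum_i\|T-T_{-i}\|_{L^q}^{q'}.\tag{A1}$$

**Lemma 1.** *(a) For deterministic $v$ and $M$, the $L^q$ norms of $v^Tx$, $\|Mx\|$ and $x^TMx-\operatorname{tr}M$ are at most $C_q\|v\|$, $C_q\|M\|_F$ and $C_q\|M\|_F$, respectively. Also $\|E(TX)\|\le\|T\|_{L^2}$, and $\|E(TXX^T)\|_F\le C\|T\|_{L^2}$ if $ET=0$.*

*(b) Let $F$ be a smooth tensor-valued function, deterministic or independent of $X$, with $\nabla F(X),\nabla^2F(X)\prec1$. Let $D_k$ be the change in $X$ when a small block $k$ is resampled. Suppose that the third derivatives of $F$ in the coordinates of block $k$, evaluated at $X+tD_k$, are $\prec N^{-3/2}$ uniformly in $k$ and $t\in[0,1]$. Then*
$$E\|F(X)-E_XF(X)\|^2\prec E\|\nabla F(X)\|^2+E\|\nabla^2F(X)\|_F^2+N^{-2}.$$

*Proof.* (a) The first two bounds follow from sub-Gaussianity and Minkowski's inequality. For the third, the intercept contributes only a linear form, so consider $X^TMX$ with $M$ symmetric. Block $k$ enters through
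$$2X_{[k]}^TM_{k,-k}X_{[-k]}+(X_{[k]}^TM_{kk}X_{[k]}-\operatorname{tr}M_{kk}).$$
The first term has $L^q$ norm at most $C_q\|M_{k,-k}\|_F$. The second has norm at most $C_q\|M_{kk}\|_F$. This is immediate for a small block, and otherwise follows from the $L^q$ form $\|f-Ef\|_{L^q}\le C_q\|\nabla f\|_{L^q}$ of the Poincaré inequality. Now apply (A1). The last two claims follow by duality.

(b) Apply the Efron–Stein inequality over blocks. For a block that is not small, use its Poincaré inequality. For a small block, expand $F(X+D_k)-F(X)$ to second order and use that $\|D_k\|\le\log N$ is overwhelming. The remainders contribute $O_\prec(p\,N^{-3})$. ∎

**Lemma 2.** *For each $K_1$ there are $c,C>0$ such that, with probability at least $1-C\exp(-cN)$, we have $\sum_jx_jx_j^T\preceq CNI$ and*
$$\sum_{j\ne i}e'(x_j^T\theta)x_jx_j^T\succeq cNI\quad\text{for all $i$ and all }\|\theta\|\le K_1 .$$

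*Proof.* We use two published facts.

1. An $n\times m$ matrix with independent isotropic sub-Gaussian rows has all singular values in $\sqrt n\pm(C\sqrt m+t)$ with probability at least $1-2\exp(-ct^2)$ [21, Theorem 5.39].
2. Suppose that $p/n\to y>0$ and $\operatorname{Var}(X^TMX)=o(n^2)$ for matrices $M$ of bounded operator norm. Then the spectral distribution of $n^{-1}\sum_{j\le n}X_jX_j^T$ converges to the Marchenko–Pastur law with ratio $y$ [22, Theorem 1.1].

The first fact gives the upper bound.

Fix a set of at least $0.9N$ rows. Form matrices $\mathbf X_1,\mathbf X_2$ from disjoint subsets of $\lfloor0.7N\rfloor$ and $\lfloor0.2N\rfloor$ of them. For some $c_0>0$, the expected number of eigenvalues of $\mathbf X_1^T\mathbf X_1$ below $c_0N$ is $o(N)$. This is trivial if $\kappa=0$. Otherwise it follows from the second fact, since $\kappa<1/2$ and the intercept changes the count by at most one.

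Replacing one row changes this count by at most one. By the bounded differences inequality, the span $\mathcal U$ of the corresponding eigenvectors has dimension at most $\epsilon N$, except with exponentially small probability. For small $\epsilon$, the first fact gives $\|\mathbf X_2v\|^2\ge0.1N\|v\|^2$ on $\mathcal U$, with a similar exception. For $v=v_{\mathcal U}+v_\perp$ we then have
$$\|\mathbf X_1v\|\ge\sqrt{c_0N}\,\|v_\perp\|,\qquad \|\mathbf X_2v\|\ge\sqrt{0.1N}\,\|v_{\mathcal U}\|-C\sqrt N\|v_\perp\|.$$
So the Gram matrix of the set is $\succeq c_1NI$, except with probability $C\exp(-c_2N)$.

For small $\epsilon'>0$, a union bound extends this to all sets of at least $(1-\epsilon')N$ rows. Finally, $\sum_j(x_j^T\theta)^2\le CNK_1^2$. Hence $|x_j^T\theta|$ is bounded by a constant for all but $\epsilon'N/2$ rows, and $e'(x_j^T\theta)$ is bounded below on those rows. ∎

### A.2 Deleting one patient

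Fix $\nu\in[0,1]$, and let $L$ be the objective (1) plus $N\nu\|\theta\|^2/2$. Throughout A.2 and A.3, all fitted quantities refer to $L$, and we assume:

**(H)** For some $K_1$, it is overwhelming that $L$ has a minimizer of norm at most $K_1$.

For $\nu>0$ this follows from $L(\hat\theta)\le L(0)$. Section A.4 proves it for $\nu=0$.

Write $\hat\theta=(\hat\theta_0,\hat\vartheta)$ for the minimizer and $H$ for the Hessian there. Let $L_-$ be $L$ without the loss of patient 1, with minimizer $\theta_-=(\theta_{-,0},\vartheta)$ and Hessian $H_-$. Write $x=x_1$ and $X=X_1$. Since $\nabla L_-(\hat\theta)=R_1x$, Lemma 2 shows that the existence of $\theta_-$, with norm at most $K_1+1$, is overwhelming.

If either fit has no minimizer of norm at most $K_1+1$ with Hessian $\succeq cNI$, reset that minimizer to $0$ and that Hessian to $NI$. All quantities then have polynomially bounded moments, so exceptional events do not affect the estimates below. Let $\mathcal F$ be the σ-field of patients $2,\dots,N$, and put $E_1=E(\cdot\mid\mathcal F)$. Both $\theta_-$ and $H_-$ are $\mathcal F$-measurable.

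Sums over $j$ run over $j\ge2$. Let $W_j'$ be the $\eta$-derivative of $W$ at $(Z_j,x_j^T\theta_-)$, and define
$$\delta=\hat\theta-\theta_-,\qquad g=H_-^{-1}x,\qquad \tilde g=H_-^{-1}\sum_jW_j'(x_j^Tg)^2x_j .$$
By Lemma 2, arbitrary coefficients $t=(t_j)$ satisfy
$$\sum_jt_jx_j\prec\sqrt N\|t\|,\qquad \Big\|H_-^{-1}\sum_jt_jx_jx_j^TH_-^{-1}\Big\|_F\prec\|t\|/N.\tag{A2}$$

**Lemma 3.** *Let $v$ and $t$ be $\mathcal F$-measurable.*

*(a) We have $g\prec N^{-1/2}$, $\tilde g\prec N^{-1}$, $v^Tg\prec\|v\|/N$, $v^T\delta\prec\|v\|/N$, and*
$$\delta=R_1g-\tfrac12R_1^2\tilde g+O_\prec(N^{-3/2}).$$

*(b) The variables $\sum_jt_j(x_j^Tg)^2$, $v^T\tilde g$ and $x^T\tilde g$ differ from their $E_1$-means by $O_\prec(\|t\|/N)$, $O_\prec(N^{-3/2}\|v\|)$ and $O_2(N^{-1})$, respectively.*

*(c) We have*
$$H^{-1}x=\frac{1+O_\prec(N^{-1/2})}{1+W_1\operatorname{tr}H_-^{-1}}\,(g-R_1\tilde g)+O_\prec(N^{-3/2}).$$

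*(d) We have $(H^{-1}-H_-^{-1})v\prec N^{-3/2}\|v\|$. The Frobenius norm and the trace of $H^{-1}-H_-^{-1}$ are $\prec N^{-1}$.*

*Proof.* (a) Lemma 1(a) bounds $g$ and $v^Tg$. Taking $v=x_j$ gives $x_j^Tg\prec N^{-1/2}$, and (A2) then bounds $\tilde g$. Put $u=R_1g-\frac12R_1^2\tilde g$. Taylor expansion gives $\nabla L_-(\theta_-+u)=R_1x+\sum_j\epsilon_jx_j$, where
$$|\epsilon_j|\le C\left(|x_j^Tg||x_j^T\tilde g|+|x_j^T\tilde g|^2+|x_j^Tu|^3\right).$$
The vector $(x_j^T\tilde g)_j$ has norm $\prec N^{-1/2}$, so $\|(\epsilon_j)_j\|\prec N^{-1}$. Thus $\nabla L_-(\theta_-+u)-\nabla L_-(\hat\theta)\prec N^{-1/2}$. Strong convexity, from Lemma 2, gives $\delta-u\prec N^{-3/2}$. The bound on $v^T\delta$ follows.

(b) The first claim follows from (A2) and Lemma 1(a). The second is the case $t_j=W_j'x_j^TH_-^{-1}v$, for which $\|t\|\prec N^{-1/2}\|v\|$.

For the third, write $x^T\tilde g=\sum_jW_j'(u_j^Tx)^3$ with $u_j=H_-^{-1}x_j$. Its gradient in $x$ is $3\tilde g\prec N^{-1}$. Its Hessian has Frobenius norm $\prec N^{-1}$ by (A2). Its third derivatives in a small block $k$ are at most $C\max_j\|u_j\|\sum_j\|u_{j,[k]}\|^2\prec N^{-3/2}$. Apply Lemma 1(b).

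(c) Write $H=\tilde H+W_1xx^T$, where
$$\tilde H=H_-+\sum_j\omega_jx_jx_j^T,\qquad \omega_j=W_j'x_j^T\delta+O\{(x_j^T\delta)^2\}.$$
By (a), $\|\tilde H-H_-\|_{\rm op}\prec\sqrt N$, and the vector $(\omega_j-R_1W_j'x_j^Tg)_j$ has norm $\prec N^{-1/2}$. The resolvent expansion gives
$$\tilde H^{-1}x=g-R_1\tilde g+O_\prec(N^{-3/2}).$$
Hence $x^T\tilde H^{-1}x=\operatorname{tr}H_-^{-1}+O_\prec(N^{-1/2})$. Now use the Sherman–Morrison formula.

(d) We have $\|\tilde H^{-1}-H_-^{-1}\|_{\rm op}\prec N^{-3/2}$. The matrix $H^{-1}-\tilde H^{-1}$ is a bounded multiple of $\tilde H^{-1}xx^T\tilde H^{-1}$, where $\tilde H^{-1}x\prec N^{-1/2}$ and $v^T\tilde H^{-1}x\prec\|v\|/N$. This proves the first claim, and summing over a basis gives the Frobenius bound.

The rank-one part has trace $\prec N^{-1}$. The other part satisfies
$$\operatorname{tr}(\tilde H^{-1}-H_-^{-1})=-\sum_j\omega_j\|u_j\|^2+O_\prec(N^{-1})=-\delta^T\sum_jW_j'\|u_j\|^2x_j+O_\prec(N^{-1}).$$
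The last sum is $\mathcal F$-measurable and has norm $\prec1$, so (a) applies. ∎

Define the deterministic quantities
$$a=E\hat\theta_0,\qquad s^2=E\|\hat\vartheta\|^2,\qquad\lambda=E\operatorname{tr}H^{-1},\qquad\Sigma=E\hat\vartheta\hat\vartheta^T .$$
The first three are bounded. Until limits are taken, $\mathbb E$, $\partial$ and $\mathcal D$ refer to model (3) with these $N$-dependent values and with
$$1/\gamma=\nu+\mathbb E\{W/(1+\lambda W)\}=\nu-\mathbb E\,\partial R .$$
This $\gamma$ is bounded above and away from zero.

Put $U=X^T\vartheta$ and $\hat\phi=\phi(Z_1,\hat\eta_1)$. Let $\phi^\circ(z,u)$ be $\phi(z,\eta)$ evaluated at the solution of $\eta=a+u+\lambda R(z,\eta)$. Then $d\phi^\circ/du=(\partial\phi)^\circ$, and $\phi^\circ$ is tame exactly when $\phi$ is.

**Lemma 4.** *(a) For tame $\phi$, each of $\hat\theta_0-a$, $\|\hat\vartheta\|^2-s^2$, $\operatorname{tr}H^{-1}-\lambda$ and $N^{-1}\sum_i\phi(Z_i,\hat\eta_i)-E\hat\phi$ is $\prec N^{-1/2}$. The first three bounds also hold for the fit without patient 1.*

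*(b) For deterministic $v$ and $M$,*
$$v^T\vartheta\prec N^{-1/2}\|v\|,\qquad M\vartheta\prec N^{-1/2}\|M\|_F,\qquad \vartheta^TM\vartheta-\operatorname{tr}(M\Sigma)\prec\|M\|_F/N .$$
*Also $\|\Sigma\|_F\prec N^{-1/2}$.*

*Proof.* (a) By Lemma 3, deleting a patient changes each statistic by $O_\prec(N^{-1})$. For the last statistic, expand in $x_j^T\delta$: the linear terms sum to $v^T\delta/N$ for an $\mathcal F$-measurable $v\prec N$. Apply (A1).

Combining (a) with Lemma 3(a) gives
$$\hat\eta_1=a+U+\lambda R_1+\varepsilon,\qquad \varepsilon\prec N^{-1/2},\qquad\text{and hence}\qquad\hat\phi=\phi^\circ(Z_1,U+\varepsilon).\tag{A3}$$

(b) Put $m=E\hat\vartheta$ and $\zeta=\vartheta-m$. Lemma 3(a) and (A1) give $v^T\zeta\prec N^{-1/2}\|v\|$. We now show that $\|m\|\prec N^{-1/2}$.

Let $f(u)=ER^\circ(Z,u)$, $F(y,u)=Ef(u+y^T\zeta)$ and $\bar F(u)=EF(X,u)$. If $\zeta'$ is an independent copy of $\zeta$, then uniformly in $(y,u)$,
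$$\|\nabla_yF\|\le C\sup_{\|v\|=1}E|v^T\zeta|\prec N^{-1/2},\qquad\|\nabla_y^2F\|_F^2\le CE(\zeta^T\zeta')^2\prec N^{-1}.$$
Third derivatives in a small block are $\prec N^{-3/2}$. The same bounds hold for $dF/du$.

By Lemma 1(b), the function $J(u)=F(X,u)-\bar F(u)$ satisfies $E\{J(u)^2+J'(u)^2\}\prec N^{-1}$. On the interval $|u|\le\log N$ we have $\sup J^2\le C\int(J^2+J'^2)$. It is overwhelming that $X^Tm$ lies in this interval, so $J(X^Tm)=O_2(N^{-1/2})$.

The score equation is $\sum_iR_iX_i=N\nu\hat\vartheta$. Take its inner product with $m$, take expectations and use (A3). This gives
$$0\le\nu\|m\|^2=\operatorname{Cov}\{\bar F(X^Tm),X^Tm\}+O_\prec(N^{-1/2}\|m\|).$$
The derivative $\bar F'$ is negative, and on bounded sets it is bounded away from zero uniformly in $N$. The vector $m$ is bounded, and $X^Tm/\|m\|$ has unit variance and bounded fourth moment. Writing the covariance with an independent copy of $X^Tm$ shows that it is at most $-c\|m\|^2$. Hence $\|m\|\prec N^{-1/2}$. The bounds on $v^T\vartheta$, $M\vartheta$ and $\Sigma$ follow.

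For the remaining claim, take $M$ symmetric with $\|M\|_F=1$, padded with zeros for the intercept. Lemma 3(a) gives $M\delta\prec N^{-1}$. So deleting patient 1 changes $\hat\vartheta^TM\hat\vartheta$ by $2(M\theta_-)^T\delta+\delta^TM\delta\prec N^{-3/2}$. Apply (A1). ∎

### A.3 The covariance between a weight and an outcome

Let $A$ be the block of $H_-^{-1}$ that omits the intercept, and put $Q(y)=y^TAy-\operatorname{tr}A$. Note that $Q(X)$, $\nabla Q(X)$ and $\|\nabla^2Q\|_F$ are all $\prec N^{-1/2}$. In this section, $T$ denotes a function of $(X_1,Y_1(0),Y_1(1))$.

**Lemma 5.** *Suppose that $ET=0$ and $\|T\|_{L^2}\le C$. Put $\beta_T=E(TX)$ and $M_T=E(TXX^T)$. For tame $\phi$, let $f_0(u)=E\phi^\circ(Z,u)$ and $f_1(u)=E(R\,\partial\phi)^\circ(Z,u)$. Then, uniformly in $T$,*
$$E_1(T\hat\phi)=E_1f_0'(U)\,\beta_T^T\vartheta+\tfrac12E_1f_0''(U)\operatorname{tr}(M_T\Sigma)+E_1f_1(U)\operatorname{tr}(M_TA)+O_2(N^{-3/4}).$$

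*Proof. Step 1: expansion of the weight.* By Lemma 3(a, b), the error in (A3) is
$$\varepsilon=(\theta_{-,0}-a)+R_1(\operatorname{tr}H_-^{-1}-\lambda)-\tfrac12R_1^2E_1(x^T\tilde g)+R_1Q(X)+O_2(N^{-1}).$$
The coefficients of $1$, $R_1$ and $R_1^2$ in the first three terms are $\mathcal F$-measurable and $\prec N^{-1/2}$. Expand (A3) to first order in $\varepsilon$, replace $R_1$ by $R^\circ(Z_1,U)$, and average over $Z_1$. We obtain
$$E_1(T\hat\phi)=E_1\{T\Phi(X)\}+O_2(N^{-1}),\qquad\Phi(y)=\tilde f_0(y^T\vartheta)+f_1(y^T\vartheta)Q(y).$$
Here $\tilde f_0$ is $\mathcal F$-measurable, and each derivative of $\tilde f_0-f_0$ has supremum norm $\prec N^{-1/2}$.

*Step 2: the quadratic part.* Define
$$\Psi(y)=\Phi(y)-E_1\Phi(X)-y^TE_1\nabla\Phi(X)-\tfrac12\langle yy^T-I,\,E_1\nabla^2\Phi(X)\rangle .$$
Then $E_1\nabla^k\Psi(X)=0$ for $k=0,1,2$, and
$$E_1(T\Phi)=\beta_T^TE_1\nabla\Phi+\tfrac12\langle M_T,E_1\nabla^2\Phi\rangle+E_1(T\Psi).$$
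By Lemma 1(a), $\|\beta_T\|$ and $\|M_T\|_F$ are bounded. By Lemma 4(b), $\beta_T^T\vartheta$ and $M_T\vartheta$ are $\prec N^{-1/2}$, and $\vartheta^TM_T\vartheta=\operatorname{tr}(M_T\Sigma)+O_\prec(N^{-1})$. Also $\beta_T^T\nabla Q(X)\prec N^{-1}$. Differentiating $\Phi$ now shows that the first two terms equal the main terms of the lemma up to $O_\prec(N^{-1})$.

*Step 3: the remainder.* Let $\omega$ be any $\mathcal F$-measurable variable with $E\omega^2=1$, and put $F(y)=E\{\omega\Psi(y)\}$. Then $E\{\omega E_1(T\Psi)\}=E\{TF(X)\}$. By duality, it suffices to prove that $EF(X)^2\prec N^{-3/2}$, uniformly in $\omega$.

Lemma 1(b) applies to $F$, $\nabla F$ and $\nabla^2F$. Indeed, by Cauchy–Schwarz it is enough to check its hypotheses for $\Psi$. A derivative in a small block $k$ either produces a factor $\vartheta_{[k]}\prec N^{-1/2}$ or falls on $Q$ or $\nabla Q$. At most two can fall there, and the resulting factor is $\prec N^{-1}$. Three such derivatives therefore give $O_\prec(N^{-3/2})$.

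Since $F(X)$, $\nabla F(X)$ and $\nabla^2F(X)$ have mean zero, three applications of Lemma 1(b) give
$$EF(X)^2\prec E\|\nabla^3F(X)\|^2+E\|\nabla^4F(X)\|^2+N^{-2}.$$
For $k=3,4$, the tensor $\nabla^k\Psi(X)=\nabla^k\Phi(X)$ is a finite sum of terms $\vartheta^{\otimes l}\otimes\mathcal T$, up to the order of the indices. In each term, either $l\ge3$ and $\mathcal T\prec1$, or $l\ge1$ and $\mathcal T\prec N^{-1/2}$.

Let primes denote an independent copy of patients $2,\dots,N$, with the same $X$. Lemma 4(b) gives $\vartheta^T\vartheta'\prec N^{-1/2}$. Since $\|\omega\omega'\|_{L^2}=1$, each term satisfies
$$E\left\|E(\omega\,\vartheta^{\otimes l}\otimes\mathcal T\mid X)\right\|^2=E\left\{\omega\omega'(\vartheta^T\vartheta')^l\langle\mathcal T,\mathcal T'\rangle\right\}\prec N^{-3/2}.\qquad∎$$

**Lemma 6.** *Let $\phi$ be tame.*

*(a) If $\|T\|_{L^2}\le C$, then $E_1(T\hat\phi)=ET\cdot\mathbb E\phi+O_2(N^{-1/4})$.*

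*(b) If $ET=0$ and $\|T\|_{L^4}\le C$, then $E_1(Tx\hat\phi)=E(Tx)\,\mathbb E\phi+O_2(N^{-1/4})$.*

*(c) For deterministic $M$ of the appropriate size with $\|M\|_F\le C$,*
$$\operatorname{tr}(MH^{-1})=\gamma\frac{\operatorname{tr}M}N+O_\prec(N^{-3/4}),\qquad\operatorname{tr}(M\Sigma)=\gamma^2\,\mathbb ER^2\,\frac{\operatorname{tr}M}N+O_\prec(N^{-3/4}).$$

*(d) If $ET=0$ and $\|T\|_{L^2}\le C$, then*
$$E_1(T\hat\phi)=\mathbb E(\partial\phi)\,\beta_T^T\vartheta+N^{-1}\mathcal D(\phi)\operatorname{Cov}(T,\|X\|^2)+O_2(N^{-3/4}).$$

*Proof.* Let $\|T\|_{L^4}\le C$, with $T$ not necessarily centered. Apply Lemma 5 to each of the $p$ coordinates of $TX-E(TX)$. The errors form a vector that is $O_2(N^{-1/4})$. The two trace terms form $O_\prec(1)$ multiples of the vectors $E\{TX(X^T\Sigma X-\operatorname{tr}\Sigma)\}$ and $E_1\{TXQ(X)\}$. Both are $\prec N^{-1/2}$, by Lemma 1(a) and Hölder's inequality. Therefore
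$$E_1(TX\hat\phi)=E(TX)E_1\hat\phi+E_1f_0'(U)\,E(TXX^T)\vartheta+O_2(N^{-1/4}).\tag{A4}$$

Take $T=1$ and $\phi^\circ=f$, a tame function of $u$ alone, and multiply by $\vartheta^T$. With (A3), this gives
$$E_1\{Uf(U)\}=s^2E_1f'(U)+O_2(N^{-1/4}).$$
For tame $f$, the function
$$k(u)=\int_0^1Ef'\big(tu+\sqrt{1-t^2}\,sG\big)\,dt$$
is tame and solves Stein's equation $uk(u)-s^2k'(u)=f(u)-Ef(sG)$. Applying the previous display to $k$ yields
$$E_1f(U)=Ef(sG)+O_2(N^{-1/4}).\tag{A5}$$
Hence $E_1\hat\phi=\mathbb E\phi+O_2(N^{-1/4})$. Part (a) follows by applying Lemma 5 to $T-ET$. Part (b) follows from (a) and (A4), because $M_T\vartheta\prec N^{-1/2}$.

For (c), the definition of $H$ gives
$$\operatorname{tr}M=\sum_iW_ix_i^TMH^{-1}x_i+N\nu\operatorname{tr}(MH^{-1}).$$
We have $M^Tx\prec1$ and $\operatorname{tr}(MH^{-1})\prec N^{-1/2}$. By Lemmas 1(a) and 3(d), $x^TMg=\operatorname{tr}(MH^{-1})+O_\prec(N^{-1})$. Lemma 3(c) and symmetry between patients then give
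$$x_i^TMH^{-1}x_i=\frac{\operatorname{tr}(MH^{-1})}{1+\lambda W_i}+O_\prec(N^{-1}).$$
By (a) and Lemma 4(a), $\nu+N^{-1}\sum_iW_i/(1+\lambda W_i)=1/\gamma+O_\prec(N^{-1/4})$. This proves the first formula. By Lemma 3(d), it also holds with $H_-$ in place of $H$.

Next, multiply the score equation by $\hat\vartheta^TM^T$, take expectations and use Lemma 3(a):
$$\nu\operatorname{tr}(M\Sigma)=E\{E_1(R_1X)^TM\vartheta\}+E\{R_1^2\operatorname{tr}(MA)\}+O_\prec(N^{-1}).$$
By (A4) and (A5), $E_1(R_1X)=(\nu-1/\gamma)\vartheta+O_2(N^{-1/4})$. Since $M\vartheta\prec N^{-1/2}$, the right side equals
$$(\nu-1/\gamma)\operatorname{tr}(M\Sigma)+\gamma\,\mathbb ER^2\operatorname{tr}M/N+O_\prec(N^{-3/4}).$$
This proves the second formula.

For (d), insert (c) and (A5) into Lemma 5, and note that $\operatorname{tr}M_T=\operatorname{Cov}(T,\|X\|^2)$. ∎

### A.4 The scalar system and removal of the penalty

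Apply Lemma 6(c) with $M$ proportional to the identity, and Lemma 6(a) to the score equation for the intercept. Every limit point of $(a,s,\lambda)$ then solves
$$\mathbb ER=\nu a,\qquad\lambda=\kappa\gamma,\qquad s^2=\kappa\gamma^2\,\mathbb ER^2,\qquad1/\gamma=\nu-\mathbb E\,\partial R.\tag{A6}$$
For any solution of (A6), Gaussian integration by parts and (3) give
$$\mathbb E(RG)=s(\nu-1/\gamma),\qquad\lambda^2\,\mathbb ER^2=\kappa s^2,\qquad\mathbb E(R\eta)=\nu(a^2+s^2).\tag{A7}$$

**Lemma 7.** *For each $\kappa_0<\kappa^*$, the solutions of (A6) with $\kappa\in[0,\kappa_0]$ and $\nu\in[0,1]$ form a bounded set. For $\nu=0$ and given $\kappa<\kappa^*$, there is at most one solution.*

*Proof.* Put $t=(2Z-1)\eta=(2Z-1)(a+sG)+\lambda|R|$, so that $|R|=\alpha_Ze(-t)$. By (A7), $\mathbb E(|R|t)\ge0$. The product $|R|t$ is bounded above, and $|R|$ is bounded below when $t<0$. Hence the negative part of $t$ satisfies $\mathbb Et_-\le C$.

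Suppose that $n=(a^2+s^2)^{1/2}\to\infty$ along a sequence of solutions, with $(a,s)/n\to(a',s')$. Then $t_-/n\to0$ in $L^2$, since $t_-/n\le1+|G|$. The inequality $\{(2Z-1)(a+sG)\}_-\le t_-+\lambda|R|$ and (A7) give
$$\mathbb E\{(2Z-1)(a'+s'G)\}_-^2\le\kappa_0s'^2 .$$
The left side is positive and at least $\kappa^*s'^2$, which is a contradiction. So $a$ and $s$ are bounded. If $\lambda\to\infty$, then $\lambda|R|\to\infty$ pointwise, which contradicts (A7) by Fatou's lemma.

Now let $\nu=0$, and mark a second solution by primes. By (A7), $\mathbb E(RG)=-\sqrt\kappa\,\|R\|_{L^2}$ and $\lambda'\|R'\|_{L^2}=\sqrt\kappa\,s'$. Therefore
$$\mathbb E(R\eta')=s'\,\mathbb E(RG)+\lambda'\,\mathbb E(RR')\le0=\mathbb E(R\eta).$$
Adding the symmetric inequality gives $\mathbb E\{(R-R')(\eta-\eta')\}\ge0$. Since $R$ is strictly decreasing in $\eta$, we get $\eta=\eta'$ almost surely. The identities $a=\mathbb E\eta$, $(1-\kappa)s=\mathbb E(\eta G)$ and $\lambda\|R\|_{L^2}=\sqrt\kappa\,s$ then determine the parameters. ∎

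By Lemmas 4(a) and 7, there is a $K_0$, not depending on $\nu$, such that $\|\hat\theta\|\le K_0$ is overwhelming for each fixed $\nu\in(0,1]$. At this penalized minimizer, the unpenalized objective has gradient of norm at most $N\nu K_0$. By Lemma 2, its Hessian is $\succeq cNI$ on the ball of radius $K_0+1$, where $c$ does not depend on $\nu$.

Choose $\nu<c/(2K_0)$. The unpenalized objective is then larger on the unit sphere around the penalized minimizer than at its center. So it has a minimizer of norm at most $K_0+1$, which proves (H) for $\nu=0$.

From now on $\nu=0$. The parameters $(a,s,\lambda)$ are bounded and their limit points solve (4). Thus (4) has a unique solution, and the parameters converge to it. By Lemma 7 and compactness, this solution is continuous in $\kappa\in[0,\kappa^*)$.

### A.5 Proof of Proposition 2

Given $\mathcal F$, the variable $U$ is sub-Gaussian with a bounded constant. By (A3), the event $\max_i|\hat\eta_i|\le(\log N)^{2/3}$ is overwhelming. We may therefore cut off $w_0,w_1$ smoothly between this level and twice this level, which makes them tame.

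Define $v_z$, $b$, $\xi$, $V$ and $B$ as in Section 3, using the cut-off weights and the $N$-dependent parameters. By Lemma 1(a), $|\operatorname{Cov}(T,\|X\|^2)|\le C\sqrt p\,\|T\|_{L^2}$. Hence $B$ and $B^h$ are $O(\sqrt{p/N})$. By dominated convergence, $V-V^h\to0$ and $B-B^h\to0$.

Write (5) as $\xi=\sum_{l=1}^3T^{(l)}\phi^{(l)}$, where each $T^{(l)}$ is centered and bounded in $L^4$, and each $\phi^{(l)}$ is tame. Since $\mathbb E\,\partial R=-1/\gamma$, the definition of $b$ gives
$$\sum_l\mathbb E(\partial\phi^{(l)})\,E(T^{(l)}x)=0.\tag{A8}$$
Put $\xi_i(\eta)=\sum_lT_i^{(l)}\phi^{(l)}(Z_i,\eta)$ and $\hat\xi_i=\xi_i(\hat\eta_i)$, and let
$$S=N^{-1/2}\sum_i\hat\xi_i,\qquad S_-=N^{-1/2}\sum_j\xi_j(x_j^T\theta_-).$$
Lemma 6(a, d) and (A8) give
$$\sqrt N\,E_1\hat\xi_1=B+O_2(N^{-1/4}),\qquad E_1\hat\xi_1^2=V+O_2(N^{-1/4}).\tag{A9}$$

*Step 1: the effect of one patient on $S$.* Let $\bar T=1+\{N^{-1}\sum_{j,l}(T_j^{(l)})^2\}^{1/2}$, which is bounded in $L^4$. Define
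$$q_-=H_-^{-1}\sum_j\xi_j'(x_j^T\theta_-)x_j,\qquad q=H^{-1}\sum_i\xi_i'(\hat\eta_i)x_i .$$
By (A2) and Lemma 3(a, d),
$$q_-\prec\bar T,\qquad q-q_-\prec N^{-1/2}\Big(\bar T+\sum_l|T_1^{(l)}|\Big).\tag{A10}$$
Expand each $\hat\xi_j$ to second order in $x_j^T\delta$ and insert Lemma 3(a). With derivatives evaluated at $x_j^T\theta_-$, the coefficient of $R_1^2$ is
$$\tfrac12\sum_j\xi_j''(x_j^Tg)^2-\tfrac12\Big(\sum_j\xi_j'x_j\Big)^T\tilde g .$$
By Lemma 3(b), it differs by $\bar T\,O_\prec(N^{-1/2})$ from an $\mathcal F$-measurable variable $J\prec\bar T$. Thus
$$\sqrt N(S-S_-)=\hat\xi_1+R_1x^Tq_-+R_1^2J+\bar T\,O_\prec(N^{-1/2}).\tag{A11}$$

*Step 2: a Stein identity.* Let $\psi(y)=\exp\{\mathrm it(y-B)\}$, with $t$ in a bounded set. By symmetry, $E\{S\psi(S)\}=\sqrt N\,E\{\hat\xi_1\psi(S)\}$. Expand $\psi$ around $S_-$ and use (A11). The second-order remainder is $o(1)$ by the fourth-moment bounds.

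Lemma 6(a, b) gives $E_1(\hat\xi_1R_1^2)=O_2(N^{-1/4})$ and $E_1(\hat\xi_1R_1x)=\mathbf u+O_2(N^{-1/4})$. Here $\mathbf u=\sum_l\mathbb E(R\phi^{(l)})E(T^{(l)}x)$ is deterministic and bounded. Together with (A9) and (A10), this yields
$$E\{(S-B)\psi(S)\}=V\,E\psi'(S)+E\{\psi'(S)\,\mathbf u^Tq\}+o(1).\tag{A12}$$

*Step 3: the term involving $q$ vanishes.* By symmetry, this term equals $E\{\psi'(S)\,\xi_1'(\hat\eta_1)\,N\mathbf u^TH^{-1}x\}$. By Lemma 3(b, c),
$$N\mathbf u^TH^{-1}x=\frac{(NH_-^{-1}\mathbf u)^Tx-R_1J'}{1+\lambda W_1}+O_\prec(N^{-1/2}),$$
where $NH_-^{-1}\mathbf u$ and $J'=NE_1(\mathbf u^T\tilde g)$ are $\mathcal F$-measurable and $\prec1$. The whole expression is $\prec1$, so $\psi'(S)$ may be replaced by $\psi'(S_-)$ at a cost of $o(1)$.

Now condition on $\mathcal F$. By Lemma 6(b) and (A8), and by Lemma 6(a), respectively,
$$E_1\frac{\xi_1'(\hat\eta_1)\,x}{1+\lambda W_1}=O_2(N^{-1/4}),\qquad E_1\frac{\xi_1'(\hat\eta_1)R_1}{1+\lambda W_1}=O_2(N^{-1/4}).$$
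So the term involving $q$ in (A12) is $o(1)$.

*Step 4: conclusion.* The characteristic function $\chi$ of $S-B$ now satisfies $\chi'(t)=-tV\chi(t)+o(1)$, uniformly on bounded sets. Since $V$ is bounded, $\chi(t)=\exp(-Vt^2/2)+o(1)$.

By (2), the terms $R_iX_i^Tb$ sum to zero. Hence $S=S_1-S_0$, where
$$S_z=N^{-1/2}\sum_iv_z(Z_i,\hat\eta_i)\{Y_i(z)-\mu_z\}.$$
The argument so far has not used the lower bound on $V_0$. Applying it with one potential outcome set to zero shows that each $S_z$ is $O_p(1)$. By Lemmas 4(a) and 6(a), $N^{-1}\sum_iv_z(Z_i,\hat\eta_i)\to1$ in probability. Therefore $\sqrt N(\hat\mu_z-\mu_z)=S_z+o_p(1)$, and $\sqrt N(\hat\tau^h-\tau)=S+o_p(1)$.

It remains to examine $V^h$, for which we return to the limiting parameters. Because $\mathbb ER=0$, the conditional mean of $\xi$ given $(Z,X,Y(0),Y(1))$ has the form
$$\frac Zr\{Y(1)-\mu_1\}-\frac{1-Z}{1-r}\{Y(0)-\mu_0\}+(Z-r)X^Tb'$$
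for some vector $b'$. Its second moment is
$$V_0+r(1-r)\left\|b'+\frac{\beta_1}r+\frac{\beta_0}{1-r}\right\|^2 .$$
Thus $V^h\ge V_0\ge1/K$, and the normal limit follows.

For $\kappa=0$ and the ordinary fit, we have $s=\lambda=0$, $e(a)=r$ and $\gamma=1/\{r(1-r)\}$. Then $\xi$ equals its conditional mean, and direct differentiation gives
$$b'=b=-\frac{\beta_1}r-\frac{\beta_0}{1-r}+\frac{h'(r)}{h(r)}(\beta_1-\beta_0).$$
This proves the last formula of the proposition. ∎

### A.6 Proof of Proposition 1

Existence of the fit was shown in A.4. Let $D=\mathbb E(ZR)$. For OW, $v_1=ZR/D$ and $v_0=-(1-Z)R/D$. Since $\partial R=-W/(1+\lambda W)$, we get $b=-\bar\beta/D$, where $\bar\beta=\bar r\beta_1+(1-\bar r)\beta_0$. Thus
$$\xi=\frac RD\left\{Y(Z)-\mu_Z-X^T\bar\beta\right\},$$
and (a) follows from Proposition 2. Next,
$$\frac{(1-\bar r)^2}r+\frac{\bar r^2}{1-r}=1+\frac{(r+\bar r-1)^2}{r(1-r)} .$$
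If $\kappa=0$, then $\eta$ is constant, so $\Gamma_z=1$ and $\bar r=\mathbb E(Z\alpha_Z)/\mathbb E\alpha_Z$. This gives (b). If $\kappa>0$, then $s>0$ and $R$ is nonconstant in each arm. So $\Gamma_z>1$, which gives (c). ∎

## Appendix B. Proof of Proposition 3

The map $(Z,G,a)\mapsto(1-Z,-G,-a)$ preserves (4), so $a=0$ by uniqueness. Put $t=(2Z-1)\eta$ and $\rho=|R|=e(-t)$. Renaming the standard normal variable $-(2Z-1)G$ as $G$, we have
$$t=-sG+\lambda\rho,$$
and $t$ is independent of $Z$. Hence $\bar r=1/2$ and $\Gamma_0=\Gamma_1=\Gamma=\mathbb E\rho^2/(\mathbb E\rho)^2$. Proposition 1 gives $V^{\rm OW}=\Gamma V_0$.

**Part (a).** Regard $F=\lambda\rho/s$ as a function of $G$. Then $F'=\lambda W/(1+\lambda W)\in(0,1)$. By (4) and (A7),
$$\mathbb EF'=\mathbb E(FG)=\mathbb EF^2=\kappa,\qquad\text{so that}\qquad 1/\Gamma=1-\operatorname{Var}(F)/\kappa .$$
Since $F$ is not linear, $\operatorname{Var}F>\{\mathbb E(FG)\}^2=\kappa^2$. This is the lower bound.

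For the upper bound, let $(G,G_\varrho)$ be standard bivariate normal with correlation $\varrho$. The Gaussian covariance identity is
$$\operatorname{Var}F=\int_0^1E\{F'(G)F'(G_\varrho)\}\,d\varrho .$$
Borell's inequality [23] states that if $0\le f\le1$, $Ef(G)=\kappa=P(G>u)$ and $\varrho\in[0,1]$, then
$$E\{f(G)f(G_\varrho)\}\le\Lambda_\varrho(\kappa):=P(G>u,\,G_\varrho>u).$$
For $\varrho<1$, the derivative $\Lambda_\varrho'(\kappa)=2P\{G>u\sqrt{(1-\varrho)/(1+\varrho)}\}$ is strictly increasing in $\kappa$, and $\Lambda_\varrho(0)=0$. So, for $\kappa<1/2$,
$$\frac{\Lambda_\varrho(\kappa)}{\kappa}<2\Lambda_\varrho(1/2)=\frac12+\frac{\arcsin\varrho}{\pi}.$$
Integrating over $\varrho$ gives $\operatorname{Var}(F)/\kappa<1-1/\pi$, that is, $\Gamma<\pi$.

Since $F\ge0$, we have $(F-G)^2\ge(F-G_+)^2+G_-^2$. Also $\mathbb E(F-G)^2=1-\kappa$. Therefore
$$\mathbb E(F-G_+)^2\le\tfrac12-\kappa.\tag{B1}$$
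As $\kappa\uparrow1/2$, it follows that $\Gamma\to EG_+^2/(EG_+)^2=\pi$.

**Part (b).** The inverse probability weight is $\omega=1+\exp(-t)$. Set $\Gamma^{\rm IPW}=\mathbb E\omega^2/(\mathbb E\omega)^2$ and
$$\epsilon=Y(Z)-\mu_Z-X^T(\beta_1+\beta_0)/2 .$$
Then $(\epsilon,X)$ is independent of $t$, with $\mathbb E(\epsilon X)=0$ and $4\mathbb E\epsilon^2=V_0$. By (5),
$$(2Z-1)\xi=\frac{2\omega}{\mathbb E\omega}\,\epsilon+X^Tk(t)$$
for a vector-valued function $k$. The two terms are orthogonal, so $V^{\rm IPW}\ge\Gamma^{\rm IPW}V_0$.

To compare $\Gamma^{\rm IPW}$ with $\Gamma$, let $y(t)=t+(\lambda/2)\tanh(t/2)$. This function is odd and increasing, and $y(t)=\lambda/2-sG$. The density $f$ of $t$ therefore satisfies $f(t)/f(-t)=\exp\{\lambda y(t)/s^2\}$. For any odd function $o$ of at most exponential growth,
$$\mathbb E\{\rho\,o(t)\}=\int_0^\infty o(t)D(t)\,dt,\qquad D(t)=e(-t)f(t)-e(t)f(-t).$$

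The sign of $D(t)$ is that of $\lambda y(t)/s^2-t$. This function vanishes at $0$ and is strictly concave on $(0,\infty)$. By (A7), $\int_0^\infty tD(t)\,dt=\mathbb E(R\eta)=0$. So $D$ is positive on some interval $(0,t_0)$ and negative on $(t_0,\infty)$. Moreover,
$$\mathbb E\{\rho\,o(t)\}=\int_0^\infty\left\{\frac{o(t)}t-\frac{o(t_0)}{t_0}\right\}tD(t)\,dt .$$
This is positive if $o(t)/t$ is strictly decreasing on $(0,\infty)$, and negative if it is strictly increasing.

Take first $o(t)=\tanh(t/2)=1-2\rho$, and then $o(t)=2\sinh t$, for which $\rho\,o(t)=2-\omega$. We obtain
$$\mathbb E\rho>2\,\mathbb E\rho^2,\qquad\mathbb E\omega>2 .$$
Since $\omega\rho=\omega-1$, the Cauchy–Schwarz inequality gives
$$\mathbb E\omega^2\,\mathbb E\rho^2\ge(\mathbb E\omega-1)^2>(\mathbb E\omega)^2/4 .$$
Hence
$$\Gamma^{\rm IPW}>\frac1{4\,\mathbb E\rho^2}>\frac{\mathbb E\rho^2}{(\mathbb E\rho)^2}=\Gamma .$$

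Finally, $F\le\lambda/s$, and by (B1) $F$ converges in $L^2$ to the unbounded variable $G_+$ as $\kappa\uparrow1/2$. So $\lambda/s\to\infty$ and $\mathbb E\rho^2=\kappa s^2/\lambda^2\to0$. Therefore $\Gamma^{\rm IPW}\to\infty$. ∎

## Appendix C. Proof of Proposition 4

The coefficients are continuous in $\kappa$ by A.4, and the sample variances are consistent. Replacing $\bar Y_z$ by $\mu_z$ changes $y_z$ by $O_p(1)$ in norm. After this replacement, the entries of $y_z$ are independent and centered, with bounded fourth moments and population regression slope $\beta_z$.

By polarization, it suffices to consider one response with bounded fourth moment and population residual $\epsilon$, so that $E(\epsilon x)=0$. We must show that its residual sum of squares satisfies ${\rm RSS}/(N-d)-E\epsilon^2\to0$ in probability. Since ${\rm RSS}\le\sum_i\epsilon_i^2$, the exceptional event of Lemma 2 is negligible in $L^{3/2}$.

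Let $\Omega=\sum_ix_ix_i^T$. By Lemma 1(a) and the Sherman–Morrison formula,
$$\frac{P_{ii}}{1-P_{ii}}=x_i^T(\Omega-x_ix_i^T)^{-1}x_i=\operatorname{tr}\Omega^{-1}+O_\prec(N^{-1/2})$$
outside that event. The leverages sum to $d$, so $P_{ii}=d/N+O_\prec(N^{-1/2})$.

Let $\hat b_-$ be the least-squares coefficient of $\epsilon_j$ on $x_j$, $j\ge2$, set to zero unless their Gram matrix is $\succeq cNI$. Then $\|\hat b_-\|^2\le CN^{-1}\sum_j\epsilon_j^2$, so $x_1^T\hat b_-$ is bounded in $L^4$. The fitted residual of patient 1 is $(1-P_{11})(\epsilon_1-x_1^T\hat b_-)$, and $E(\epsilon_1x_1^T\hat b_-)=0$. Hence
$$N^{-1}E\,{\rm RSS}=E\{\epsilon_1(1-P_{11})(\epsilon_1-x_1^T\hat b_-)\}+o(1)=(1-d/N)E\epsilon^2+o(1).$$

Deleting patient 1 changes RSS by $(1-P_{11})(\epsilon_1-x_1^T\hat b_-)^2$, which is bounded in $L^{3/2}$. By (A1), $\|{\rm RSS}-E\,{\rm RSS}\|_{L^{3/2}}=O(N^{2/3})$. This proves consistency. The coverage statement follows from Proposition 2 and Slutsky's theorem. ∎
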